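\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\relu}{ReLU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Hardness of Sparse Recovery under the Restricted Isometry Property, for Neural Networks and for Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a matrix has the restricted isometry property of order $2s$ with any constant $\delta<1$, then $s$-sparse vectors can be stably recovered from their measurements. Bamberger, Heckel, and Krahmer proved that a $\relu$ network with two hidden layers can do this, and they left open whether it can do so efficiently. We show that in general it cannot, and that neither more layers nor other algorithms help. For every fixed $\delta$ close enough to $1$, stable sparse recovery is NP-hard under randomized reductions. If it can be done by networks of polynomial size, even with weights that depend arbitrarily on the matrix, then $\mathsf{UP}\subset\mathsf{P/poly}$, so that integers can be factored by small circuits. These results hold with $O(s\log(n/s))$ measurements, and for decoders that may have relative error $1/2$ and may amplify the noise by $\exp((1-\delta)^{-c})$. For measurements without noise, we show under exponential hardness assumptions that no single polynomial bounds the cost of recovery for all $\delta<1$. The proofs use probabilistically checkable proofs that remain sound against sparse signed combinations, and a lemma from discrete tomography.
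\end{abstract}

\section{Introduction}

The task of compressed sensing is to find an $s$-sparse vector $x\in\R^n$ from measurements $y=Ax+e\in\R^m$ with $m\ll n$. The usual assumption on $A$ is the $(2s,\delta)$-restricted isometry property (RIP) \cite{CRT}, which we write as
\begin{equation}\label{eq:rip}
(1-\delta)\|z\|\le\|Az\|\le(1+\delta)\|z\|\qquad\text{for all $2s$-sparse } z.
\end{equation}
Any $\delta<1$ makes the problem well posed: $y$ determines $x$ up to an error of order $\|e\|/(1-\delta)$.

Bamberger, Heckel, and Krahmer \cite[Corollary 2.2]{BHK} showed that shallow neural networks attain this accuracy. For all $\delta<1$ and $\delta'>0$, they obtain a bias-free $\relu$ network $f$ with two hidden layers such that
\begin{equation}\label{eq:bhk}
\|f(Ax+e)-x\|\le\delta'\|x\|+\frac{3}{1-\delta}\|e\|
\end{equation}
for all $s$-sparse $x$ and all $e$. Their proof does not bound the size of $f$, and they name width and efficiency as an open problem.

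Behind this problem lies an older one. Convex and greedy methods are known to succeed only if $\delta$ is small enough. For $\delta$ close to $1$, one may ask whether we merely lack the right method, or whether a well-conditioned sparse recovery problem can be intractable. Networks are a natural place to look for a better method, since an unlimited amount of training can be spent on one fixed matrix. A polynomial size bound in \eqref{eq:bhk} would show that they solve efficiently a range of problems on which $\ell_1$ minimization fails.

We prove, under standard complexity assumptions, that there is no such bound and no such method.

\subsection{Contributions of this work}

Our main result is that stable sparse recovery is hard for a \emph{fixed} restricted isometry constant $\delta<1$ that does not depend on the dimension. For algorithms that receive $A$ as part of the input, the problem is NP-hard. For networks, which may be tailored to $A$, it is at least as hard as inverting injective one-way functions. The result is insensitive to the constants in \eqref{eq:bhk}. We can take $\delta'=1/2$ and replace $3/(1-\delta)$ by $\exp((1-\delta)^{-c})$.

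Our second result concerns exact measurements. Here we show that the exponent of any polynomial bound on the running time or on the network size has to tend to infinity as $\delta\to1$.

The difficulty in both cases is that \eqref{eq:rip} speaks about \emph{all} $2s$-sparse vectors, with arbitrary signs and magnitudes. The usual reductions encode a proof by one nonzero entry in each of $s$ blocks. Their matrices have kernel vectors with a few entries inside a single block. One can remove these by adding measurements, but the reduction would have to know the outcome of these measurements, and it does not know the proof.

For the main result, we let a second proof certify the outcome, a third proof certify the measurements of the second, and so on. Each proof enters the signal with half the amplitude of the previous one. After $L$ steps the remaining unknown measurements have size $2^{-L}$ and can be treated as noise, while the condition number is only polynomial in $L$. For the second result, we design the blocks so that a kernel vector inside one block needs more than $2s$ entries.

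The results are stated in Section~\ref{sec:main}. Section~\ref{sec:cert} constructs the certificates, and Sections~\ref{sec:stable} and~\ref{sec:exact} construct the hard matrices. The consequences for networks and algorithms are derived in Section~\ref{sec:dec}. Section~\ref{sec:disc} describes what remains open.

\subsection{Related work}

\paragraph{Sparse recovery with neural networks.}
Efficient networks with recovery guarantees are usually obtained by unrolling an iterative method \cite{CLWY,CAH}; see \cite{CMR} for a recent survey. They inherit the assumptions of that method, such as small coherence or a null space property. For $\ell_1$ minimization the exact range of admissible RIP constants is known \cite{CZ,DG}. It is $\delta<\sqrt2-1$ in the convention \eqref{eq:rip}, which corresponds to $1/\sqrt2$ in the convention with squared norms. The counterexamples beyond this range concern particular decoders only.

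\paragraph{Depth and size of networks.}
Two hidden layers are now known to represent every continuous piecewise linear function exactly \cite{BHRSY,Zim}, so the remaining questions are about size. The lower bounds in \cite{Saf,KM} are unconditional, but they concern exact computation. Colbrook, Antun, and Hansen \cite{CAH} show that accurate networks for inverse problems may exist without being computable by a training algorithm. Our results say that for certain matrices small networks do not exist at all.

\paragraph{Hardness of sparse recovery.}
Finding sparse solutions of general linear systems is hard \cite{Nat,FKT}, but the matrices in these reductions do not satisfy \eqref{eq:rip}. Deciding whether a matrix satisfies \eqref{eq:rip} is also hard \cite{BDMS,TP}, which says nothing about recovery when it does. Gupte, Vafa, and Vaikuntanathan \cite{GVV} derive hardness for ill-conditioned designs from lattice problems. For Gaussian matrices there are lower bounds against low-degree methods \cite{FP}.

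The closest earlier result is due to Zhang, Wainwright, and Jordan \cite{ZWJ}. Assuming $\mathsf{NP}\not\subset\mathsf{P/poly}$, they show that the prediction error of efficient estimators with sparse output must depend on the restricted eigenvalue. Their bound is essentially met by the thresholded Lasso, so it is no obstacle to stable recovery. We borrow from them the device of appending well-conditioned rows whose contribution is hidden in the noise. To our knowledge, no hardness result based on a worst-case assumption was known for recovery under \eqref{eq:rip} with constant $\delta<1$. In coding theory, hardness for a fixed matrix goes back to \cite{BN}, and hardness of decoding beyond half the minimum distance is shown in \cite{DMS}. The condition \eqref{eq:rip} places us below half the distance.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\Sigma_s$ for the set of $s$-sparse vectors, and $\sigma_s(x)$ for the Euclidean distance from $x$ to $\Sigma_s$. We put $[k]=\{1,\dots,k\}$. The symbols $c,C_0,C_1,\dots$ denote absolute positive constants.

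\begin{definition}
A map $f:\R^m\to\R^n$ is a \emph{$D$-stable decoder} for $(A,s)$ if
\begin{equation}\label{eq:dec}
\|f(Ax+e)-x\|\le\tfrac12\|x\|+D\|e\|\qquad\text{for all } x\in\Sigma_s,\ e\in\R^m .
\end{equation}
It is a \emph{noiseless decoder} if this holds for $e=0$.
\end{definition}

An algorithm receives $A$, $s$, and $y=Ax+e$ as rational input. It may be randomized, and then it has to satisfy \eqref{eq:dec} with probability $2/3$ for each $x$ and $e$.

The \emph{size} $S$ of a $\relu$ network is its number of neurons, including inputs and outputs. Biases are allowed. All statements about networks hold in each of the following two models:
\begin{itemize}
\item any fixed number of hidden layers, with arbitrary real weights and biases;
\item unrestricted depth, with real weights and biases of modulus at most $2^S$.
\end{itemize}

A Boolean circuit $C(u,w)$ with \emph{instance} $u\in\{0,1\}^N$, $N\ge0$, is \emph{unambiguous} if for every $u$ there is at most one \emph{witness} $w$ with $C(u,w)=1$. Its size $M$ counts inputs and gates of fan-in at most two. The class $\mathsf{UP}$ consists of the languages with an unambiguous polynomial-time verifier. If $\mathsf{UP}\subset\mathsf{P/poly}$, then circuits of polynomial size factor integers and invert all injective one-way functions.

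\section{Main Results}\label{sec:main}

We first state the consequences for noisy and for exact measurements, and then the two theorems from which they follow. Let $\cM(\delta)$ be the set of pairs $(A,s)$ such that $A\in\Q^{m\times n}$ satisfies \eqref{eq:rip}, $n\ge s^2$, and $m\le C_0\,s\log(n/s)$. Here $C_0$ is a sufficiently large constant.

\subsection{Recovery from noisy measurements}

\begin{corollary}[No small networks]\label{cor:net}
There are $\delta_0<1$ and $c>0$ with the following property. Fix $\delta\in[\delta_0,1)$ and put $D=\exp((1-\delta)^{-c})$. Suppose that for some $k$, every $(A,s)\in\cM(\delta)$ has a $D$-stable decoder represented by a $\relu$ network of size $O(n^k)$. Then $\mathsf{UP}\subset\mathsf{P/poly}$.
\end{corollary}

For $\delta$ close to $1$ we have $D\ge3/(1-\delta)$. Thus, unless $\mathsf{UP}\subset\mathsf{P/poly}$, the networks in \eqref{eq:bhk} cannot have polynomial width, whatever their weights are. The proof also shows that if factoring $N$-bit integers requires circuits of size $2^{N^{\Omega(1)}}$, then infinitely many pairs in $\cM(\delta)$ require networks of size $2^{n^{\Omega(1)}}$.

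\begin{corollary}[NP-hardness]\label{cor:alg}
Let $\delta$ and $D$ be as in Corollary~\ref{cor:net}. If a polynomial-time algorithm is a $D$-stable decoder for all $(A,s)\in\cM(\delta)$, then $\mathsf{NP}=\mathsf{RP}$.
\end{corollary}

\subsection{Recovery from exact measurements}

Without noise we need stronger assumptions. The \emph{randomized exponential time hypothesis} states that for some $\varepsilon>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\varepsilon N})$. For networks we use the following exponential version of $\mathsf{UP}\not\subset\mathsf{P/poly}$.
\begin{enumerate}[label=(E)]
\item\label{hyp} For some $\varepsilon>0$ there are unambiguous circuits of arbitrarily large size $M$ for which no circuit of size $2^{\varepsilon M}$ computes the witness from the instance whenever a witness exists.
\end{enumerate}
This holds if some injective function has circuits of linear size while its inverse requires circuits of exponential size.

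\begin{corollary}\label{cor:exact}
Assume the randomized exponential time hypothesis. For every $k$ there are $\delta<1$ and $s$ such that no algorithm with running time $O(\ell^k)$ on inputs of length $\ell$ is a noiseless decoder for all $(A,s)\in\cM(\delta)$. Under \ref{hyp}, the same holds for $\relu$ networks of size $O(n^k)$ that may depend on $A$.
\end{corollary}

\subsection{Embedding circuits into sparse recovery}

The corollaries rest on two unconditional constructions.

\begin{definition}\label{def:emb}
An \emph{$(s,\kappa,\eta)$-embedding} of an unambiguous circuit $C$ consists of a rational matrix $A$, a rational unit vector $a$, and a map $u\mapsto y(u)$ with rational values such that
\begin{enumerate}[label=(\alph*)]
\item $\kappa^{-1}\|z\|\le\|Az\|\le\|z\|$ for all $z\in\Sigma_{2s}$;
\item whenever $C(u,w)=1$, there is an $x\in\Sigma_s$ with
\[
\|x\|\le\tfrac65,\qquad\langle a,x\rangle=(-1)^{w_1},\qquad\|Ax-y(u)\|\le\eta .
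\]
\end{enumerate}
The embedding is computable in a given time if $A$, $a$, $s$ can be computed from $C$, and $y(u)$ from $C$ and $u$, within that time.
\end{definition}

\begin{theorem}\label{thm:stable}
For every fixed integer $L\ge2$, each unambiguous circuit has an $(s,L^{C_1},2^{-L})$-embedding with $s\ge N$ that is computable in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:exact}
For every fixed integer $k\ge2$ there are $s$ and $\kappa$, depending only on $k$, such that each unambiguous circuit of size $M$ has an $(s,\kappa,0)$-embedding that is computable in expected time $O(2^{C_2M/k})$.
\end{theorem}

\section{Certificates for Sparse Signed Vectors}\label{sec:cert}

In this section we certify a single bit $F(u,w)$ by a sparse vector. The instance $u$ determines the certificate up to a subspace $\cK$. The point is that no nearly sparse element of $\cK$ can change the certified bit.

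\begin{proposition}\label{prop:cert}
For every fixed integer $T\ge2$ there is an integer $1\le K\le T^{C_3}$ with the following property. Let $C(u,w)$ be an unambiguous circuit and $F(u,w)$ a circuit with values $\pm1$. In polynomial time one can compute a square number $\nu\ge N$, a rational subspace $\cK\subset\R^d$, a rational linear functional $\varphi$ on $\R^d$ with $\|\varphi\|\le K$, and circuits for vectors $\pi(u,w),\bar\pi(u)\in\Q^d$ such that
\begin{enumerate}[label=(\alph*)]
\item if $C(u,w)=1$, then $\pi=\pi(u,w)$ is a $\nu$-sparse unit vector with $\varphi(\pi)=F(u,w)$ and $\pi-\bar\pi(u)\in\cK$;
\item $|\varphi(v)|\le K\sigma_{T\nu}(v)$ for all $v\in\cK$.
\end{enumerate}
\end{proposition}

We use the PCP theorem in its proximity form.

\begin{theorem}[Assignment testers, \cite{BGHSV,DR,Din}]\label{thm:pcpp}
For every $\rho>0$ there are a $\gamma>0$ and a polynomial-time algorithm that turns a circuit $\Phi$ into a 3-CNF formula, in the input variables of $\Phi$ and auxiliary variables, with the following properties. Every accepted input of $\Phi$ can be extended in polynomial time to a satisfying assignment. If an assignment violates less than a fraction $\gamma$ of the clauses, then its input part has relative Hamming distance at most $\rho$ from an accepted input.
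\end{theorem}

\begin{lemma}\label{lem:cnf}
There is a constant $\gamma\in(0,1)$ such that from $C$ and $F$ one can compute in polynomial time a 3-CNF formula $\Psi$, a set $X$ of at least $N$ of its variables, and a further variable $b$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $C(u,w)=1$, then a satisfying assignment with $2b-1=F(u,w)$ can be computed from $(u,w)$ in polynomial time. Its restriction to $X$ can be computed from $u$ alone.
\item If two assignments differ at $b$ and each violates less than a fraction $\gamma$ of the clauses, then they differ on at least a fraction $\gamma$ of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pad $u$ and $w$ with zeros to a common length. Let $E$ be an explicit binary linear code for this length, with polynomial block length $P$ and constant relative distance $\rho$. Let $\Phi$ accept exactly the strings consisting of $E(u)$, $E(w)$, and $P$ copies of the bit $(1+F(u,w))/2$, where $C(u,w)=1$. Apply Theorem~\ref{thm:pcpp} with $\rho/9$, and decrease $\gamma$ so that $\gamma\le\rho/3$. Identify the last $P$ input variables with a single variable $b$, and let $X$ be the first $P$. Then (i) holds.

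If an assignment violates less than a fraction $\gamma$ of the clauses, then each third of its input part is within relative distance $\rho/3$ of the corresponding third of an accepted string. Hence $2b-1=F(u,w)$ for an accepted pair $(u,w)$, and the values on $X$ are within $\rho/3$ of $E(u)$. Since $C$ is unambiguous, different values of $b$ require different instances $u$. This gives (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Put
\[
Q=4T,\qquad h=\lceil\log_2(16Q^2)\rceil,\qquad r=\lceil4(3h+2)/\gamma\rceil,\qquad K=2^{9r+1}.
\]
Then $K\le T^{C_3}$.

\medskip
\textbf{Step 1: Construction.}
We use a Sherali--Adams lift \cite{SA} of $\Psi$ without the positivity constraints. A \emph{query} is a clause of $\Psi$ or a variable in $X$. Let $\Xi$ be a list of queries with repetitions such that a random entry is a uniform clause with probability $1/2$ and a uniform variable of $X$ otherwise. Put $\Omega=\Xi^{2r}$ and $\nu=|\Omega|$. For $\omega\in\Omega$, let $S(\omega)$ consist of $b$ and all variables occurring in $\omega$. Thus $|S(\omega)|\le6r+1$.

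Consider linear functionals $\mu$ on the functions of degree at most $6r+1$ in the Boolean variables of $\Psi$. For a partial assignment $\alpha$ of at most $6r+1$ variables, let $\mu(\alpha)$ be the value of $\mu$ on the indicator function of $\alpha$. We call it the \emph{mass} of $\alpha$. It may be negative. Call $\mu$ \emph{admissible} if every $\alpha$ that falsifies a clause has mass zero. To $\mu$ we associate the vector
\[
v(\mu)=\nu^{-1/2}\big(\mu(\alpha)\big)_{\omega\in\Omega,\ \alpha\in\{0,1\}^{S(\omega)}} .
\]
Let $\cK$ be the set of all $v(\mu)$ such that $\mu$ is admissible and $\mu(\alpha)=0$ for every $\alpha$ that assigns only variables in $X$, including the empty assignment. Define
\[
\varphi(z)=\nu^{-1/2}\sum_{\omega,\alpha}(2\alpha(b)-1)\,z_{\omega,\alpha}.
\]
Then $\|\varphi\|\le2^{3r+1}\le K$ and $\varphi(v(\mu))=\mu(b=1)-\mu(b=0)$.

If $C(u,w)=1$, let $\mu$ be evaluation at the assignment from Lemma~\ref{lem:cnf}(i), and put $\pi(u,w)=v(\mu)$. This vector has one entry $\nu^{-1/2}$ for each $\omega$ and is zero elsewhere. The masses of partial assignments within $X$ can be computed from $u$. By solving a linear system, we find some admissible $\bar\mu$ with the same masses on these assignments. Put $\bar\pi(u)=v(\bar\mu)$. This proves (a).

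\medskip
\textbf{Step 2: Reduction of (b) to counting.}
Let $v=v(\mu)\in\cK$. Then $\varphi(v)=2\mu(b=1)$, so we may assume that $\mu(b=1)=1$. An \emph{atom} of $\omega$ is an $\alpha\in\{0,1\}^{S(\omega)}$ with $|\mu(\alpha)|\ge2^{-9r}$. We claim that for uniformly random $\omega$,
\begin{equation}\label{eq:atoms}
\Pr(\omega\text{ has at most }Q\text{ atoms})\le\tfrac12 .
\end{equation}
Given this, $v$ has at least $2T\nu$ entries of modulus at least $2^{-9r}\nu^{-1/2}$. Hence $\sigma_{T\nu}(v)\ge2^{-9r}=|\varphi(v)|/K$, which is (b).

\medskip
\textbf{Step 3: Rounding.}
Let $\alpha$ assign at most $4r$ variables and have nonzero mass. Define a total assignment $g_\alpha$ by setting $g_\alpha(t)=1$ if $\mu(\alpha\text{ and }t=1)/\mu(\alpha)>1/2$, and $g_\alpha(t)=0$ otherwise. It extends $\alpha$. Extending $\alpha$ by the single value $g_\alpha(t)$ retains at least half of the modulus of its mass.

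For a given clause, $\alpha$ has at most eight extensions to the variables of the clause, and their masses add up to $\mu(\alpha)$. Call an extension \emph{heavy} if its mass has modulus at least $|\mu(\alpha)|/32$. There is always a heavy extension. If there is only one, then the others carry at most $\frac7{32}|\mu(\alpha)|$ in total, so $g_\alpha$ agrees with the heavy one. The heavy extension satisfies the clause because $\mu$ is admissible. Therefore:
\begin{equation}\label{eq:split}
\text{every clause violated by $g_\alpha$ has at least two heavy extensions.}
\end{equation}

\medskip
\textbf{Step 4: Two random paths.}
Let $\omega=(\xi_1,\dots,\xi_{2r})$ be random. Let $I\subset X$ be the set of those queries among $\xi_1,\dots,\xi_r$ that are variables. Take the first $\beta\in\{0,1\}^I$ with $|\mu(\beta\text{ and }b=1)|\ge2^{-r}$. Let $\alpha_0$ and $\alpha_1$ be the extensions of $\beta$ by $b=0$ and $b=1$. Since $\mu(\beta)=0$, both masses have modulus at least $2^{-r}$.

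Now read $\xi_{r+1},\dots,\xi_{2r}$ in order. At each query, extend each of the two assignments $\alpha\in\{\alpha_0,\alpha_1\}$ as follows.
\begin{itemize}
\item If the query is a clause, pass to a heavy extension. If there are several, choose between the first two by an independent fair coin. We call this a \emph{split}.
\item If the query is a variable $t\in X$, extend by $g_\alpha(t)$. If the two assignments receive different values, we call this a \emph{disagreement}.
\end{itemize}
Finally, pass to the first extension to $S(\omega)$ whose mass has largest modulus. This adds at most $3r$ variables. The resulting masses have modulus at least $2^{-r}32^{-r}8^{-r}=2^{-9r}$, so both paths end in atoms.

Given the past, each of the $r$ steps produces a split or a disagreement with probability at least $\gamma/2$. If $g_{\alpha_0}$ or $g_{\alpha_1}$ violates at least a fraction $\gamma$ of the clauses, this follows from \eqref{eq:split}. Otherwise it follows from Lemma~\ref{lem:cnf}(ii). The number $Z$ of such steps thus satisfies $\E\,2^{-Z}\le(1-\gamma/4)^r$, and
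\[
\Pr(Z<3h)\le2^{3h}e^{-\gamma r/4}\le e^{-2}.
\]

\medskip
\textbf{Step 5: Few atoms allow few splits and few disagreements.}
Fix an $\omega$ with at most $Q$ atoms. The possible runs of one path form a binary tree, and different leaves give different atoms. Hence this path has at least $h$ splits with probability at most $Q2^{-h}$.

If there are at least $h$ disagreements, then $\omega$ has two atoms that agree at all variable queries among $\xi_1,\dots,\xi_r$ and differ at $h$ or more variable queries among $\xi_{r+1},\dots,\xi_{2r}$. Swap $\xi_j$ with $\xi_{r+j}$ independently with probability $1/2$ for each $j$. This changes neither the distribution of $\omega$ nor its set of atoms. For a fixed pair of atoms, the described pattern prescribes the outcome of at least $h$ swaps. So the probability of having at most $Q$ atoms and at least $h$ disagreements is at most $Q^22^{-h}$.

If $Z\ge3h$, then one path has at least $h$ splits or there are at least $h$ disagreements. The probability in \eqref{eq:atoms} is therefore at most
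\[
e^{-2}+(2Q+Q^2)2^{-h}\le e^{-2}+\tfrac3{16}<\tfrac12 .\qedhere
\]
\end{proof}

\section{Noisy Measurements}\label{sec:stable}

Proposition~\ref{prop:cert} controls only one linear functional of a sparse vector in $\cK$. To control the whole vector, we apply a dense isometry to it and certify the digits of the result. Throughout this section, fix $L\ge2$ and put
\[
p=4L^2,\qquad T=32p(L+1),\qquad K'=p^{3/2}K,
\]
with $K$ from Proposition~\ref{prop:cert}. The integer $K'$ is bounded by an absolute power of $L$.

\subsection{Certifying a vector}

\begin{lemma}\label{lem:level}
Let $C$ be unambiguous. Let $x(u,w)\in\Q^d$ be given by a circuit and be a unit vector whenever $C(u,w)=1$. In polynomial time one can compute a square number $s'\ge N$, a rational subspace $\cK'$, rational matrices $H,G$ with $\|H\|\le1$ and $\|G\|\le K'$, and circuits for rational vectors $x'(u,w)$ and $\bar x'(u)$ such that
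\begin{enumerate}[label=(\alph*)]
\item if $C(u,w)=1$, then $x'$ is an $s'$-sparse unit vector, $x'-\bar x'\in\cK'$, and $\|Hx-Gx'\|\le2^{-L}$;
\item for all $z\in\R^d$ and $v\in\cK'$,
\[
\|z\|\le6\|Hz-Gv\|+6K'\sigma_{2(L+1)s'}(v).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $p$ is fixed, we can compute in polynomial time a list $h_1,\dots,h_R\in\{\pm1\}^d$ such that the entries of a random member $h$ are $p$-wise independent uniform signs \cite{ABI}. By repeating the list, we may assume that $R$ is a square. Let $H$ have the rows $R^{-1/2}h_i$. For a unit vector $z$, the first $p$ moments of $\langle h,z\rangle$ are those of a Rademacher sum, so
\[
\E\langle h,z\rangle^2=1,\qquad\E\langle h,z\rangle^4\le3,\qquad\E\langle h,z\rangle^p\le p^{p/2}.
\]
Thus $H$ is an isometry, and the Paley--Zygmund inequality gives
\begin{equation}\label{eq:pz}
\Pr\big(|\langle h,z\rangle|\ge\tfrac12\big)\ge\tfrac3{16}.
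\end{equation}

For $t\in\R$, let $\hat t$ be the closest number of the form $p\sum_{l=1}^p2^{-l}\epsilon_l$ with digits $\epsilon_l=\pm1$, with ties broken upwards. The error is at most $p2^{-p}$ if $|t|\le p$, and at most $|t|$ otherwise. For $t=\langle h,z\rangle$ we obtain
\begin{equation}\label{eq:round}
\E(t-\hat t)^2\le p^24^{-p}+p^{2-p}\,\E t^p\le2p^22^{-p}\le4^{-L}.
\end{equation}

Regard $(u,i,l)$, with $i\in[R]$ and $l\in[p]$, as the instance of $C$, which ignores $i$ and $l$. Let $F(u,i,l,w)$ be the $l$-th digit of $\langle h_i,x(u,w)\rangle$, and apply Proposition~\ref{prop:cert}. Take $Rp$ copies of the resulting space, indexed by $(i,l)$, and put
\[
\cK'=\bigoplus_{i,l}\cK,\qquad x'=(Rp)^{-1/2}\big(\pi(u,i,l,w)\big)_{i,l},\qquad s'=Rp\nu .
\]
Define $\bar x'$ from $\bar\pi$ in the same way, and let
\[
(Gv)_i=p^{3/2}\sum_{l=1}^p2^{-l}\varphi(v_{i,l}).
\]
The Cauchy--Schwarz inequality gives $\|G\|\le K'$. With $t_i=\langle h_i,x\rangle$ we have $(Hx)_i=R^{-1/2}t_i$ and $(Gx')_i=R^{-1/2}\hat t_i$. Hence (a) follows from \eqref{eq:round}.

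For (b), let $v'$ be a best $2(L+1)s'$-sparse approximation of $v$. The number of pairs $(i,l)$ for which $v'_{i,l}$ has more than $T\nu$ nonzero entries is at most $2(L+1)s'/(T\nu)=R/16$. By \eqref{eq:pz}, there is a set $J$ of at least $R/8$ indices $i$ that occur in no such pair and satisfy $|(Hz)_i|\ge\|z\|/(2\sqrt R)$. Then $\|(Hz)_J\|\ge\|z\|/6$. For $i\in J$, Proposition~\ref{prop:cert}(b) gives $|\varphi(v_{i,l})|\le K\|v_{i,l}-v'_{i,l}\|$ for all $l$. Thus $\|(Gv)_J\|\le K'\|v-v'\|$, and (b) follows from the triangle inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

Start with $x_0=(-1)^{w_1}\in\R$, $\bar x_0=0$, $\cK_0=\R$, and $s_0=1$. For $j=1,\dots,L$, apply Lemma~\ref{lem:level} to $x_{j-1}$ to obtain $x_j,\bar x_j,\cK_j,s_j,H_j,G_j$. As $L$ is fixed, this takes polynomial time.

Next we give all levels the same sparsity $s_*=s_0s_1\cdots s_L$. Let $U_j$ repeat each coordinate of level $j$ exactly $k_j=s_*/s_j$ times and multiply by $k_j^{-1/2}$. This is a rational isometry, and $\sigma_{tk_j}(U_jv)=\sigma_t(v)$ for integers $t$. Replace $x_j,\bar x_j,\cK_j$ by their images under $U_j$, and replace $H_j,G_j$ by $H_jU_{j-1}^T$ and $G_jU_j^T$. Put $s=(L+1)s_*$. The norm bounds and Lemma~\ref{lem:level}(a) are preserved, with sparsity $s_*$. Part (b) becomes
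\begin{equation}\label{eq:link}
\|v\|\le6\|H_jv-G_jv'\|+6K'\sigma_{2s}(v')\qquad\text{for }v\in\cK_{j-1},\ v'\in\cK_j .
\end{equation}

Let $P_j$ be the orthogonal projection onto $\cK_j$. For $z=(z_0,\dots,z_L)$ define
\[
Bz=\Big(\big(z_j-P_jz_j\big)_{j=0}^L,\ \big(H_jz_{j-1}-2G_jz_j\big)_{j=1}^L,\ z_L\Big).
\]
Then $\|B\|\le3+2K'\le5K'$. We put $A=B/(5K')$.

\emph{Conditioning.} Let $z\in\Sigma_{2s}$, and write $\theta=\|Bz\|$ and $v_j=P_jz_j$. Then $\|z_j-v_j\|\le\theta$. Consequently,
\[
\sigma_{2s}(v_j)\le\theta,\qquad\|H_jv_{j-1}-2G_jv_j\|\le(2+2K')\theta .
\]
Apply \eqref{eq:link} to $v_{j-1}$ and $2v_j$. This yields $\|v_{j-1}\|\le36K'\theta$, and hence $\|z_{j-1}\|\le37K'\theta$, for $1\le j\le L$. Also $\|z_L\|\le\theta$. Altogether,
\[
\|z\|\le185K'^2\sqrt{L+1}\,\|Az\|\le L^{C_1}\|Az\| .
\]

\emph{The signal.} Let $C(u,w)=1$ and put $x=(2^{-j}x_j)_{j=0}^L$. This vector is $s$-sparse, and $\|x\|^2\le4/3$. For $a=(U_01,0,\dots,0)$ we have $\langle a,x\rangle=(-1)^{w_1}$. Define
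\[
y(u)=\frac1{5K'}\Big(\big(2^{-j}(\bar x_j-P_j\bar x_j)\big)_{j=0}^L,\ 0,\ 0\Big).
\]
Since $x_j-\bar x_j\in\cK_j$, the first group of entries agrees with that of $Ax$. For the other two groups, Lemma~\ref{lem:level}(a) gives
\[
(5K')^2\|Ax-y(u)\|^2\le\sum_{j=1}^L4^{-(j-1)}4^{-L}+4^{-L}\le3\cdot4^{-L}.
\]
Thus $\|Ax-y(u)\|\le2^{-L}$. \qed

\begin{remark}[Low-rank matrices]
The construction carries over to the RIP for matrices of rank at most $2s$, which is also covered by \cite{BHK}. For a square matrix $Z$ with diagonal $z$ and off-diagonal part $O$, put $\mathcal A(Z)=(Az,O)$. This map has norm at most $1$ with respect to the Frobenius norm. If $Z$ has rank at most $2s$, the Eckart--Young theorem gives $\sigma_{2s}(z)\le\|O\|_F$, and so $\|Z\|_F\le(2L^{C_1}+2)\|\mathcal A(Z)\|$. The signal becomes the diagonal matrix with diagonal $x$, which has rank at most $s$.
\end{remark}

\section{Exact Measurements}\label{sec:exact}

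To prove Theorem~\ref{thm:exact}, we encode a computation by the rows and columns of a bivariate polynomial, as is common in the construction of checkable proofs \cite{PS}. There will be $O(q)$ blocks, each compared with the others through $q$ projections. We therefore need that $q$ projections determine a signed measure with many more than $q$ atoms.

\subsection{Generic projections}

For points in the plane, it is known that generic directions have this property \cite{MPS}. We give a short proof of the version we need. For a finitely supported function $z$ and a map $\psi$ on its domain, the \emph{pushforward} of $z$ is the function $t\mapsto\sum_{v:\psi(v)=t}z(v)$.

\begin{lemma}\label{lem:tomo}
For all $k$ and $q$ there are distinct positive integers $\lambda_1,\dots,\lambda_q$ with the following property. Put $\ell_i=(1,\lambda_i,\dots,\lambda_i^{k-1})$. If $z:\R^{2\times k}\to\R$ has exactly $t\ge1$ nonzero values, then its pushforward under $v\mapsto v\ell_i^T$ vanishes for at most $8k\sqrt t$ indices $i$.
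\end{lemma}

\begin{proof}
We first choose the $\lambda_i$ so that for every finite $P\subset\R^{2\times k}$,
\begin{equation}\label{eq:generic}
\#\{i:\ v\mapsto v\ell_i^T\text{ is not injective on }P\}\le2k|P| .
\end{equation}
Only sets with $|P|<q$ matter. Fix $|P|$ and a set $J\subset[q]$ with $|J|>2k|P|$. Given $P$, injectivity can fail at $i$ only if $\lambda_i$ is a root of one of finitely many nonzero polynomials. So the vectors $\lambda\in\R^q$ for which it fails on some $P$ for all $i\in J$ form a semialgebraic set of dimension at most $2k|P|+q-|J|<q$. A finite union of such sets lies in the zero set of a nonzero polynomial. It therefore misses some tuple of distinct positive integers.

Suppose now that the pushforward of $z$ vanishes for $g$ indices. For each of them, every fiber that meets the support of $z$ contains at least two of its points. So there are at least $t/3$ disjoint pairs in the support whose two points have the same image. Let $P$ contain each point of the support independently with probability $t^{-1/2}$. It contains one of these pairs with probability at least $1-e^{-1/3}>1/4$. Taking expectations in \eqref{eq:generic} gives $g/4\le2k\sqrt t$.
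\end{proof}

By adding a zero row, the lemma also applies to functions on $\R^{1\times k}$.

\subsection{Proof of Theorem~\ref{thm:exact}}

\textbf{Step 1: An array.}
We may assume that $M$ is large in terms of $k$. Introduce a variable for each input and each gate, and use chains of equal copies to bound the fan-out. This gives $O(M)$ constraints, each on at most three variables, such that each variable occurs in one to three constraints. The solutions correspond bijectively to the accepted pairs $(u,w)$.

Distribute the constraints at random into $k$ groups, and likewise the variables. Cell $(\alpha,\beta)$ consists of the occurrences of variables of group $\beta$ in constraints of group $\alpha$. Its size has mean $O(M/k^2)$ and variance $O(M)$. By Chebyshev's inequality, all cells have size $O(M/k^2)$ with probability at least $1/2$, and we repeat until this holds.

Record the values of the occurrences in each cell as the binary digits of an integer $W_{\alpha\beta}$. All these integers lie in $[0,2^{O(M/k^2)}]$. A row of $W$ is \emph{valid} if it is such a record and satisfies the constraints of its group. A column is \emph{valid} if it is such a record and gives equal values to all occurrences of each variable. The $k\times k$ arrays with valid rows and valid columns correspond bijectively to the accepted pairs. Each bit of $u$ and $w$ can be read off from one column.

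\medskip
\textbf{Step 2: The matrix.}
Put $q=10^7k^2$ and take $\ell_1,\dots,\ell_q$ from Lemma~\ref{lem:tomo}. Let $\mathcal L$ consist of these $q$ row vectors and of the $k^2$ matrices with the two rows $e_\alpha$ and $\ell_i$, where $\alpha,i\in[k]$ and $e_\alpha$ is a standard basis vector. Each $\Lambda\in\mathcal L$ has a \emph{row block}, intended to hold the label $\Lambda W$, and a \emph{column block}, intended to hold the label $\Lambda W^T$. We speak of \emph{evaluation blocks} if $\Lambda$ has one row, and of \emph{checking blocks} otherwise.

The labels of a block are all nonnegative integer matrices of the appropriate format, with entries up to the largest value that can arise from an array of records. In a checking block we require in addition that the first row of the label is a valid $\alpha$-th row, or a valid $\alpha$-th column, respectively. A vector $z$ has one coordinate for each label of each block, and one further coordinate $z_*$. The dimension is at most $2^{O(M/k)}$ times a constant depending on $k$. We regard each block of $z$ as a finitely supported function on real matrices. Put $s=2(q+k^2)+1$.

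The integer matrix $B$ records the following quantities.
\begin{enumerate}[label=(\arabic*)]
\item The sum of the entries of each block.
\item For all $\Lambda,\Lambda'\in\mathcal L$, the pushforward of the row block $\Lambda$ under $v\mapsto v\Lambda'^T$, minus the pushforward of the column block $\Lambda'$ under $v\mapsto\Lambda v^T$.
\item For each checking column block, its pushforward under the map that reads off the bits of $u$ in that column.
\item The number $z_*-s\sum_v(-1)^{w_1(v)}z(v)$, where $v$ runs over the labels of one checking column block that contains $w_1$.
\end{enumerate}
Zero rows are omitted. For an accepted pair, let $z$ have the entry $1$ at the intended label of each block, and let $z_*=(-1)^{w_1}s$. Then $z$ is $s$-sparse. The quantities (1) equal one, (2) and (4) vanish, and (3) depends only on $u$. So $Bz$ can be computed from $u$. The vector $x=z/s$ satisfies $x_*=(-1)^{w_1}$ and $\|x\|\le6/5$.

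\medskip
\textbf{Step 3: There is no $2s$-sparse kernel vector.}
Suppose that $Bz=0$ and $0\ne z\in\Sigma_{2s}$. Put $g=8k\sqrt{2s+2}$, and note that $g\le q/100$. By (4), some block of $z$ is nonzero. Apply Lemma~\ref{lem:tomo} and (2) twice. We find that at least $q-g$ evaluation blocks are nonzero among the row blocks, and the same among the column blocks. By (1), each has at least two nonzero entries. At most $2s-4(q-g)\le q/20$ of them have more than two. Hence on each side at least $0.9q$ evaluation blocks are \emph{simple}, meaning that they have the form $\theta(\mathbf 1_{v^+}-\mathbf 1_{v^-})$ with $\theta>0$ and $v^+\ne v^-$.

Choose a set $I$ of $k$ simple row blocks, with labels $v_i^\pm$. Since the vectors $\ell_i$, $i\in I$, form a basis, the equations $\ell_iW^\pm=v_i^\pm$ define two distinct real matrices $W^\pm$. For each $i\in I$, the equality $v_i^+\ell_j^T=v_i^-\ell_j^T$ holds for fewer than $k$ indices $j$. Let $J$ be the set of simple column blocks $j$ for which it holds for no $i\in I$. Then $|J|\ge0.9q-k^2>g$.

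For $i\in I$ and $j\in J$, compare the positive and the negative parts in (2). This shows that all these blocks have the same coefficient $\theta$, and that column block $j$ has the labels $\ell_j(W^\pm)^T$.

Now take any row block $\Lambda$ and subtract $\theta(\mathbf 1_{\Lambda W^+}-\mathbf 1_{\Lambda W^-})$ from it. The result has at most $2s+2$ nonzero values. By (2), its pushforward vanishes for every $j\in J$. By Lemma~\ref{lem:tomo}, it is zero. Using the $q$ evaluation row blocks in the same way, we see that every column block $\Lambda$ equals $\theta(\mathbf 1_{\Lambda(W^+)^T}-\mathbf 1_{\Lambda(W^-)^T})$.

There is an $i\in[k]$ with $\ell_iW^+\ne\ell_iW^-$. For each $\alpha$, the two terms in the checking row block $(\alpha,i)$ then do not cancel. So both are labels of this block, and all rows of $W^+$ and $W^-$ are valid. The same argument applies to the columns. Thus $W^+$ and $W^-$ encode two different accepted pairs. By (3), these pairs have the same instance $u$. This contradicts the unambiguity of $C$.

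\medskip
\textbf{Step 4: Conditioning.}
Every column of $B$ has squared norm at most $2s^2$. By Step 3, the Gram matrix of at most $2s$ columns is a positive definite integer matrix. Its trace is at most $4s^3$ and its determinant is at least $1$. So its eigenvalues lie between $(4s^3)^{-2s}$ and $4s^3$. Hence $A=B/(2s^2)$ satisfies Definition~\ref{def:emb}(a) with a $\kappa$ that depends only on $k$. We take $y(u)=Ax$, and we let $a$ be the basis vector of the coordinate $z_*$. \qed

\section{From Decoders to Circuits}\label{sec:dec}

It remains to reduce the number of measurements and to turn a decoder into a procedure that finds witnesses.

\begin{lemma}\label{lem:compress}
Consider an embedding from Theorem~\ref{thm:stable} or~\ref{thm:exact}, and let $1-1/(2\kappa)\le\delta<1$. A randomized polynomial-time transformation produces, with probability at least $0.9$, new data $A,a,y$ such that $(A,s)\in\cM(\delta)$ and Definition~\ref{def:emb}(b) holds with $3\eta/2$ in place of $\eta$.
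\end{lemma}

\begin{proof}
Take the direct sum of $A$ with an identity matrix so that $n\ge s^2$, and pad $a$, $x$, and $y(u)$ with zeros. This preserves Definition~\ref{def:emb}. Let $\Gamma$ have $m$ rows and independent uniform entries $\pm m^{-1/2}$, where $m$ is a square. On any fixed subspace of dimension at most $2s$, we have $\frac12\|v\|\le\|\Gamma v\|\le\frac32\|v\|$ except with probability $\exp(O(s)-\Omega(m))$; see \cite[Lemma 5.1]{BDDW} and its proof.

Apply this to the at most $n^{2s}$ spans of $2s$ columns of $A$. If $\eta>0$, apply it also to the at most $2^N\le2^s$ lines spanned by the vectors $Ax-y(u)$. A union bound shows that $m=O(s\log n)=O(s\log(n/s))$ suffices. Replace $A$ and $y(u)$ by $\Gamma A$ and $\Gamma y(u)$. The condition \eqref{eq:rip} holds because $1-\delta\le1/(2\kappa)$ and $3/2\le1+\delta$.
\end{proof}

After this transformation, every $D$-stable decoder $f$ with $D\eta\le1/10$ satisfies $\|f(y(u))-x\|\le\frac35+\frac3{20}=\frac34$. Therefore
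\begin{equation}\label{eq:margin}
(-1)^{w_1}\langle a,f(y(u))\rangle\ge\tfrac14\qquad\text{whenever }C(u,w)=1 .
\end{equation}
If $\eta=0$, the same holds for every noiseless decoder.

The next lemma is standard. The argument for arbitrary weights is due to Maass \cite{Maa}.

\begin{lemma}\label{lem:sim}
Suppose that a network $f$ of size $S$ satisfies \eqref{eq:margin}, and that $a$ and all $y(u)$ have bit length at most $\ell$. Then a Boolean circuit of size $(S+\ell)^{O(1)}$ computes $w_1$ from $y(u)$. In the model with fixed depth, the exponent depends on the depth.
\end{lemma}

\begin{proof}
First let the weights be bounded by $2^S$. On the inputs $y(u)$, all neuron values and the Lipschitz constant of the output as a function of the weights are at most $2^{(S+\ell)^{O(1)}}$. So we can round the weights to $(S+\ell)^{O(1)}$ bits without changing the sign in \eqref{eq:margin}, and then evaluate the network exactly.

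Now let the depth be fixed. Treat the biases as weights of a constant input that is passed through the layers. Duplicate neurons so that the network for $\langle a,f\rangle$ becomes a tree of size $S^{O(1)}$. By positive homogeneity of $\relu$, we can move the moduli of all weights into the first layer, so that the other weights lie in $\{0,\pm1\}$. Record which neurons are active on each input $y(u)$. These activity patterns, written as weak inequalities, and the conditions \eqref{eq:margin} form a feasible linear system in the first-layer weights. Such a system has a solution whose bit length is polynomial in the number of unknowns and the bit length of one inequality \cite[Chapter 10]{Sch}. We evaluate the resulting network exactly.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:net} and~\ref{cor:alg}]
Put $L=\lfloor(2(1-\delta))^{-1/C_1}\rfloor$ and $c=1/(2C_1)$. Then $\delta\ge1-1/(2L^{C_1})$. If $\delta_0$ is close enough to $1$, we also have $L\ge2$ and $D2^{-L}\le1/10$. Theorem~\ref{thm:stable} and Lemma~\ref{lem:compress} thus turn an unambiguous circuit into a pair in $\cM(\delta)$ of polynomial size for which \eqref{eq:margin} holds. By permuting the witness bits, we obtain such a pair for each bit.

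If these pairs have networks of polynomial size, then Lemma~\ref{lem:sim} gives circuits of polynomial size that find the witness whenever there is one. Checking the result with $C$ decides the language. Hence $\mathsf{UP}\subset\mathsf{P/poly}$.

If there is a polynomial-time algorithm, take $N=0$, so that $C$ is a circuit with at most one satisfying assignment. If the assignment exists, one run finds a given bit of it with probability at least $0.9\cdot\frac23>\frac12$. Repetition finds the whole assignment with high probability, and we check the result. By the theorem of Valiant and Vazirani \cite{VV}, a randomized polynomial-time algorithm for this problem implies $\mathsf{NP}=\mathsf{RP}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Suppose that one exponent $k$ works for all $\delta$ and $s$. Apply Theorem~\ref{thm:exact} with a parameter $k'$, followed by Lemma~\ref{lem:compress} with $\delta=1-1/(2\kappa)$. As in the previous proof, witnesses can be found at cost $2^{O(kM/k')}$, up to a factor depending on $k'$. Since $k'$ is arbitrary, the cost is $O(2^{\varepsilon M})$ for every $\varepsilon>0$. For networks, this contradicts \ref{hyp}.

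For algorithms, consider a 3-CNF formula in $N'$ variables with at most one solution. By the sparsification lemma \cite{IPZ}, for every $\varepsilon>0$ it can be rewritten as a disjunction of $2^{\varepsilon N'}$ formulas in the same variables with $O(N')$ clauses each, in time $2^{\varepsilon N'}$ times a polynomial. Each of these formulas has at most one solution. So Unique 3-SAT has randomized algorithms with running time $O(2^{\varepsilon N'})$ for all $\varepsilon>0$. By \cite{CIKP}, the same then holds for 3-SAT.
\end{proof}

\section{Discussion}\label{sec:disc}

The restricted isometry property plays two roles in compressed sensing. It makes recovery stable for every $\delta<1$, and it makes recovery efficient for small $\delta$. Under the stated complexity assumptions, the second role does not extend to the whole range of the first. In particular, the expressivity theorem of \cite{BHK} has no efficient version in its full generality, and this cannot be repaired by depth, biases, or training.

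Our results have three limitations. First, the constant $\delta_0$ comes from the PCP theorem and is very close to $1$. We do not know where between $\sqrt2-1$ and $\delta_0$ the problem becomes hard. Second, we have not obtained superpolynomial hardness for one fixed $\delta$ without noise. In Corollaries~\ref{cor:net} and~\ref{cor:alg} the noise is exponentially small in a power of the condition number, but it is essential, since the matrix of Section~\ref{sec:stable} is injective. In Corollary~\ref{cor:exact} there is no noise, but $\delta$ depends on the exponent. Third, our matrices are constructed for the purpose. Whether Gaussian matrices with too few rows for $\ell_1$ minimization can be shown to be hard under a worst-case assumption remains open.

\end{document}
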